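# Pricing a New Product on a Social Network: A Sharp Threshold for Tractability

Claude

*Autonomous unpublished manuscript*

Word of mouth travels along ties between particular customers, yet the Bass model lets every adopter influence everyone equally. We study the Markovian Bass model of Zhang, Ahn and Uichanco (2022) on an arbitrary weighted, directed network of $m$ customers. The price response is exponential, and prices may depend on the customer and on the entire sales history. The resulting dynamic program has $2^m$ states. We show that its complexity is governed by the *viral coefficient* $\kappa$, which measures the direct referrals one customer can generate over the horizon at the myopic price. If $\kappa\le1$, a randomized policy running in time polynomial in the input and in $1/\varepsilon$ earns within $\varepsilon$ of the optimal expected revenue. If $\kappa$ may exceed 1 by any fixed amount, no polynomial-time policy guarantees any constant fraction of the optimum unless NP = RP, even on undirected networks of bounded degree. The algorithm rests on an exact formula: the optimal revenue is the logarithm of the normalized volume of an explicit body in $\mathbb R^m$, and this body is a convex polytope when $\kappa\le1$. The same threshold decides whether an unknown network can be priced efficiently with logarithmic regret over repeated launches.

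*Key words:* Bass model, social networks, dynamic pricing, computational threshold, demand learning

## 1. Introduction

A firm that launches a product gains twice from each sale. It collects the price, and the buyer goes on to influence other people. The second gain depends on whom the buyer knows, which of those people have already bought, and how much of the season is left.

For instance, consider a brand that sends individual discount codes to its members. A well-connected member may deserve a deep discount today. That discount may be wasted tomorrow, once someone with the same friends has made a purchase. Zhang et al. (2022) describe programs that go as far as paying early adopters. Their Markovian Bass model treats this trade-off exactly when customers are interchangeable, because the state is then a single count. On a network the state is the *set* of past buyers, and dynamic programming takes exponential time. This obstacle is present even when every demand parameter is known.

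In this paper we determine when the obstacle can be removed. The answer is given by the viral coefficient $\kappa$, defined in (2.2). In the notation of the Bass model it is essentially $qT/e$, where $q$ is the coefficient of imitation and $T$ is the horizon. Our contributions are as follows.

- *Revenue as a volume.* On every network, the optimal expected revenue equals $\ln(m!\operatorname{vol}P)$, where $P$ is an explicit piecewise linear image of the $\ell_1$ ball. When $\kappa\le1$, the body $P$ is convex and is described by a linear program of polynomial size (Theorem 1).
- *Optimal pricing up to the threshold.* For $\kappa\le1$ we give a polynomial-time policy whose total regret against the best adaptive policy is at most $\varepsilon$ (Theorem 3). There is no restriction on degrees, cycles, symmetry or the size of the innovation rates, and the critical case $\kappa=1$ is included.
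- *No approximation beyond the threshold.* For every $\rho>1$, no polynomial-time policy earns a constant fraction of the optimum on all networks with $\kappa\le\rho$, unless NP = RP (Theorem 2). The unavoidable loss per customer is positive for every $\rho>1$ and is of exact order $\ln\rho$ for large $\rho$ (Corollary 1).
- *Demand learning.* If the network is unknown and $\kappa\le1$, an efficient policy with no price experiments has regret logarithmic in the number of launches. Above the threshold, even polynomially sublinear regret is computationally out of reach (Theorem 4).

### 1.1. Review of related literature

**1.1.1. Pricing under adoption models.** Robinson and Lakhani (1975) added an exponential price response to the model of Bass (1969), and Kalish (1983) analyzed deterministic optimal price paths. Zhang et al. (2022) formulate the stochastic pricing problem as a continuous-time Markov chain. Their Corollary 1 solves it in closed form for the exponential response, and that formula is our starting point. They also study learning within one launch. So do Agrawal et al. (2021), who obtain regret of order $m^{2/3}$ and question the logarithmic bound of Zhang et al. Our results use neither regret bound.

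Bass models on networks are studied by Fibich and Gibori (2010), among others. The closest control problem is that of Fibich and Golan (2025). They characterize optimal promotions on a general network by a system of $2^m-1$ boundary-value problems, and reduce the system on networks with symmetry.

**1.1.2. Pricing in social networks.** Following the work of Kempe et al. (2003) on influence maximization, Hartline et al. (2008), Arthur et al. (2009) and Fotakis and Siminelakis (2011) prove hardness results and constant-factor guarantees for individual pricing in other models of influence. Candogan et al. (2012) solve a static problem for a divisible good. We know of no earlier polynomial-time policy that comes arbitrarily close to the adaptive optimum for pricing a stochastic diffusion on general networks, and of no sharp threshold for such a problem. Learning a network from repeated cascades, without prices, is studied by Netrapalli and Sanghavi (2012).

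**1.1.3. Control, counting and volumes.** The logarithmic transformation behind Proposition 1 is classical (Fleming 1978, Gallego and van Ryzin 1994, Todorov 2006). It turns a control problem into an exponentially large sum, which in general remains intractable (Kappen et al. 2012). Our contribution is to find a convex body whose volume is this sum.

Several earlier ideas enter the argument. Our coordinates are a version of the infection thresholds of Sellke (1983), taken on a logarithmic clock. We invert the change of coordinates by a least-element argument familiar from complementarity theory (Tamir 1974). Counting orderings by a volume has a precedent in linear extensions (Stanley 1986, Dyer et al. 1991). Our reduction balances prizes against costs, in the spirit of Feigenbaum et al. (2001). The best-known threshold of the kind we prove is the one for the hard-core model (Weitz 2006, Sly 2010), which is established by different methods.

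### 1.2. Preliminaries

We write $[m]=\{1,\dots,m\}$ and $S+i=S\cup\{i\}$. The operations $w^+=\max(w,0)$ and $w^-=\max(-w,0)$, and inequalities between vectors, are coordinatewise. We use two published results.

**Fact 1 (Dyer, Frieze and Kannan 1991).** *Let a convex body $P\subset\mathbb R^m$ be given by a membership oracle and by the rational radii of two balls centered at the origin, one inside $P$ and one containing $P$. A randomized algorithm computes $\ln\operatorname{vol}P$ to within $\delta$ with probability at least $1-\eta$. Its running time is polynomial in $m$, $1/\delta$, $\ln(1/\eta)$ and the encoding length of the radii.*

**Fact 2 (Alon, Feige, Wigderson and Zuckerman 1995).** *For every $C'>1$ there is an integer $\Delta\ge1$ for which the following problem is NP-hard. Given a number $k$ and a graph with maximum degree at most $\Delta$ and independence number $\alpha$, distinguish $\alpha\ge k$ from $\alpha<k/C'$.*

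## 2. The model

### 2.1. The demand model on a network

There are $m$ customers, each of whom buys at most once during $[0,T]$. Customer $i$ has innovation rate $p_i>0$. The influence of $j$ on $i$ is $q_{ji}\ge0$, with $q_{ii}=0$. If $S$ is the set of past buyers and $i\notin S$ is offered the price $r_i\in\mathbb R$, she buys at rate
$$\Big(p_i+\sum_{j\in S}q_{ji}\Big)e^{-r_i}.$$
Nobody owns the product at time 0. A negative price is a subsidy.

When $p_i=p$ and $q_{ji}=q/m$ for all $j\ne i$, the optimal prices are the same for all remaining customers. We then recover the Markovian Bass model of Zhang et al. (2022) with effort function $x(r)=e^{-r}$.

We rescale the horizon to $[0,1]$ and set $a_i=p_iT/e$ and $b_{ji}=q_{ji}T/e$. The purchase rate becomes
$$\xi_i(S)\,e^{1-r_i},\qquad\text{where}\quad \xi_i(S):=a_i+\sum_{j\in S}b_{ji}.\tag{2.1}$$
We call $(a,b)$ a *network*. It is *undirected* if $b$ is symmetric. Its *viral coefficient* is
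$$\kappa:=\max_j\kappa_j,\qquad \kappa_j:=\sum_i b_{ji}=\frac Te\sum_i q_{ji}.\tag{2.2}$$
The myopic price, which maximizes $re^{-r}$, is 1. Thus $\kappa_j$ is the expected number of purchases that $j$ would directly trigger at that price if she owned the product for the whole horizon and saturation were ignored.

### 2.2. Seller's problem

Let $S_u$ be the set of buyers at time $u$. A policy $\pi$ is a bounded price process that is predictable with respect to the sales history and to independent randomization. Let $R(\pi)$ be the expected sum of the prices paid, and define
$$R^*:=\sup_\pi R(\pi),\qquad \operatorname{Regret}(\pi):=R^*-R(\pi).$$

For computational statements, $a$ and $b$ are rational and encoded in binary. An *efficient policy* is a randomized algorithm that receives the network, posts rational prices, and schedules its next review. It is called again at that review or at the next sale, whichever comes first. It is told who bought and when, to polynomially many bits. Its total running time and the magnitudes of its prices are polynomial in the input length.

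Under such a policy all purchase rates lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The record of a launch can therefore be simulated in polynomial time, to any fixed accuracy in total variation, by drawing the exponential waiting times to polynomially many bits.

## 3. Optimal pricing with complete information

It is convenient to allow a terminal reward $\ln f(S_1)$, where $f$ is a positive function on subsets of $[m]$. For remaining time $t\in[0,1]$, define
$$Z_f(S,t):=\sum_{k\ge0}\frac{t^k}{k!}\sum_{(i_1,\dots,i_k)}f\big(S\cup\{i_1,\dots,i_k\}\big)\prod_{n=1}^k\xi_{i_n}\big(S\cup\{i_1,\dots,i_{n-1}\}\big),\tag{3.1}$$
where the inner sum is over sequences of distinct customers outside $S$. Set
$$V_f:=\ln Z_f,\qquad r^f_i(S,t):=1+V_f(S,t)-V_f(S+i,t).$$
When $f\equiv1$ we write $Z$, $V$ and $r^*_i$. Let $\phi(x):=e^x-1-x\ge0$.

**Proposition 1.** *For every policy $\pi$ and every positive $f$,*
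$$V_f(\emptyset,1)-R(\pi)-\mathbb E\ln f(S_1)=\mathbb E\sum_{\text{sales}}\phi\big(r_i-r_i^f\big),\tag{3.2}$$
*where each term is evaluated for the buyer $i$ and the state just before her purchase. In particular, the prices $r_i^*$ are optimal and $R^*=V(\emptyset,1)$.*

On the complete homogeneous network, this is Corollary 1 of Zhang et al. (2022).

We will use two consequences of (3.1). First, each ordering of $k$ purchase times occupies volume $1/k!$ in the unit cube. Hence
$$Z_f(\emptyset,1)=\sum_S z(S)f(S),\qquad z(S):=\int_{[0,1]^S}\prod_{i\in S}\Big(a_i+\sum_{j\in S}b_{ji}\mathbf 1\{u_j<u_i\}\Big)\,\mathrm du,\tag{3.3}$$
with $z(\emptyset)=1$. Second, for $t>0$, the value $V(S,t)$ is the optimal revenue of the *residual network* on $[m]\setminus S$, given by
$$a'_i=t\,\xi_i(S),\qquad b'_{ji}=t\,b_{ji}.\tag{3.4}$$
Its viral coefficient is at most $\kappa$.

Let $\Lambda:=m+\sum_ia_i$. When $\kappa\le1$ we have $\sum_i\xi_i(S)\le\Lambda$ for every $S$, and optimal prices stay in a narrow range.

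**Lemma 1.** *Suppose $\kappa\le1$, and let $c:=\sum_{k=0}^{m-1}\kappa^k\le m$. Then for all $S$, $t$ and $i\notin S$,*
$$1-\ln c\le r_i^*(S,t)\le1+\ln(1+c\Lambda).$$

For example, subsidies are never optimal when $\kappa\le1-1/e$.

Formula (3.1) has more than $m!$ terms, so it does not by itself give an efficient algorithm. Our central result converts it into a volume. For $s\in\mathbb R^m_+$ and $w,y\in\mathbb R^m$, define
$$G_i(s):=-a_is_i+\sum_jb_{ji}(s_j-s_i)^+,\qquad F(w):=w^-+G(w^+),$$
$$\Psi(s,y):=\sum_j(1-\kappa_j)s_j+\sum_i\max\Big\{y_i,\ \sum_jb_{ji}s_j\Big\}.$$
Let $P:=\{F(w):\|w\|_1\le1\}$.

**Theorem 1 (Revenue as a volume).** *For every network,*
$$R^*=\ln\big(m!\operatorname{vol}P\big).$$
*If $\kappa\le1$, then $P$ is the convex polytope*
$$P=\big\{y\in\mathbb R^m:\ \text{there is } s\ge0\text{ with } G(s)\le y\text{ and }\Psi(s,y)\le1\big\}.\tag{3.5}$$
*In that case $P$ contains the ball of radius $1/\big(m(1+1/\min_ia_i)\big)$ about the origin and lies in the ball of radius $1+\max_ia_i$.*

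To interpret the formula, let $s_i=\ln(1/u_i)$ measure how early customer $i$ buys, with $s_i=0$ if she never does. Up to a shift, $y_i$ is the exposure she needs before buying, accumulated on this logarithmic clock. Earliness is a convex function of these thresholds. In the total $\Psi$, a unit of earliness for customer $j$ costs 1 and returns $\kappa_j$ through the exposure it gives to others. Convexity survives when the cost is at least the return.

The constant 1 cannot be raised here. Let $\mathbf e_j$ be the $j$th unit vector. Both $F(\mathbf e_j)=-a_j\mathbf e_j+\sum_ib_{ji}\mathbf e_i$ and $F(-\mathbf e_j)=\mathbf e_j$ lie in $P$. Their convex combination $y=\sum_ib_{ji}\mathbf e_i/(1+a_j)$ has the unique preimage $-y$, so it lies outside $P$ whenever $\kappa_j>1+a_j$.

## 4. Tractable pricing policies

### 4.1. Pricing policy for a known network

Membership in (3.5) is a linear feasibility problem with $O(m^2)$ variables and constraints. By Theorem 1, (3.4) and Fact 1, we can therefore estimate any single value $V(S,t)$ in polynomial time when $\kappa\le1$. A launch visits at most $m+1$ of the $2^m$ sets, so we compute values only as they are needed. We call the resulting policy VP, for volume pricing.

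**Algorithm 1 (VP).** The input is a network with $\kappa\le1$ and a rational $\varepsilon\in(0,1)$.

1. Set $\delta=\varepsilon/(5m)$, $\ell=\lceil\log_2(1+m\Lambda)\rceil$ and $t_g=(1-\delta/(2m))^g$. Let $L$ be the first index with $t_L\le\delta/\Lambda$. Review $g\in\{0,\dots,L\}$ takes place when the remaining time is $t_g$.
2. At each review $g<L$, and after each sale before the next review, let $S$ be the current set of buyers. Compute estimates $\widehat V$ of $V(S,t_g)$ and of $V(S+i,t_g)$ for all $i\notin S$. Each estimate uses fresh randomness and has error at most $\delta$, except with probability
$$\eta=\frac{\varepsilon\,4^{-2\ell}}{2m(m+1)(L+m)}.$$
Offer customer $i$ the projection of $1+\widehat V(S,t_g)-\widehat V(S+i,t_g)$ onto $[1-\ell,1+\ell]$.
3. From review $L$ onward, offer everyone the price 1.

### 4.2. Data-driven pricing policy for an unknown network

Now suppose that the seller runs $K$ successive launches on the same unknown network, as a brand does when it releases new styles to one community. Each launch starts with no buyers. The seller knows an integer $A\ge1$ and knows that the network belongs to
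$$\Theta(A,\rho):=\{(a,b):\ 1/A\le a_i\le A\text{ for all }i,\ \ \kappa\le\rho\}.$$
Let $\operatorname{Regret}_K$ be $KR^*$ minus the expected total revenue. A learning policy is efficient if it satisfies the definition in Section 2.2 without being given the network, with bounds polynomial in $m$, $A$ and $K$.

**Algorithm 2 (VP-Learn, for $\rho=1$).** Before launch $k$, do the following.

1. For each $S$ with $|S|\le1$ and each $i\notin S$, let $J_{S,i}$ be the number of earlier launches in which $i$ bought in state $S$. Let $\tau_{S,i}$ be the sum over earlier launches of $\int_0^1e^{1-r_i}\mathbf 1\{S_u=S\}\,\mathrm du$. With $H:=36m^4A^2$, compute
$$\tilde\xi_i(S)=\min\{J_{S,i}/(\tau_{S,i}+1),\,H\}$$
to accuracy $1/k$.
2. Set $\tilde a_i=\tilde\xi_i(\emptyset)$ and $\tilde b_{ji}=\tilde\xi_i(\{j\})-\tilde\xi_i(\emptyset)$ for $j\neq i$. By linear programming, find a point of $\Theta(A,1)$ nearest to $(\tilde a,\tilde b)$ in the maximum norm.
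3. Run VP for this estimated network with $\varepsilon=1/(k+1)$.

## 5. Analysis of pricing policies

We begin with a limit that applies to every efficient policy.

**Theorem 2 (Above the threshold).** *Fix rationals $\rho>1$ and $C>1$. There is a family of undirected networks with $\kappa\le\rho$, bounded degree, all rates in a fixed finite set, and $R^*=\Omega(m)$, for which the following hold.*

*(i) It is NP-hard to compute a number between $R^*/C$ and $R^*$.*

*(ii) Unless* NP = RP, *no efficient policy achieves $R(\pi)\ge R^*/C$ on every network in the family.*

The proof uses small, fully mixed Bass markets as components. When the viral coefficient of such a market exceeds 1, starting its word of mouth is worth an amount proportional to its size. We arrange these markets so that they can be started by customers who need large subsidies. Deciding whom to subsidize then amounts to finding an independent set.

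### 5.1. Regret of VP

**Theorem 3 (At and below the threshold).** *If $\kappa\le1$, then*
$$\operatorname{Regret}(\mathrm{VP})\le\varepsilon.$$
*The total running time of* VP *is polynomial in the input length and in $1/\varepsilon$.*

Here $\varepsilon$ bounds the loss in the whole market, whatever its size.

Exact evaluation is hard at every positive viral coefficient. Indeed, $Z(\emptyset,t)$ is a polynomial of degree at most $m$ in $t$, and by (3.4) its values at small $t$ are values of $e^{R^*}$ for networks with small $\kappa$. An exact algorithm for those networks would yield $Z(\emptyset,1)$ for every network by interpolation, and so would solve the problem in Theorem 2(i).

The two theorems also quantify the loss beyond the threshold.

**Corollary 1.** *For each rational $\rho>1$, some efficient policy has regret at most $m\ln\rho+1$ on all networks with $\kappa\le\rho$. There are constants $c(\rho)>0$, with $c(\rho)=\Omega(\ln\rho)$ as $\rho\to\infty$, such that no efficient policy has regret at most $c(\rho)m$ on all these networks unless* NP = RP.

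### 5.2. Regret of VP-Learn

**Theorem 4 (Learning).**

*(i)* VP-Learn *is efficient, and there is an absolute constant $c_0$ such that on $\Theta(A,1)$,*
$$\operatorname{Regret}_K\le(2mA)^{c_0}\ln(K+1).$$

*(ii) For each rational $\rho>1$ there is an $A$ with the following property. Unless* NP = RP, *no efficient learning policy has $\operatorname{Regret}_K\le\mathrm{poly}(m)\,K^{1-\sigma}$ on $\Theta(A,\rho)$ for any constant $\sigma>0$.*

### 5.3. Discussion of why no experiments are needed

VP-Learn always prices as if its estimate were correct. Below the threshold, Lemma 1 keeps such prices within a logarithmic range. Every customer therefore has an inverse-polynomial chance of being the first buyer, and her influence is then observed in isolation. The mean squared estimation error decays like $1/k$, and (3.2) makes regret quadratic in that error. Across launches, this gives learning "for free" in the sense of Zhang et al. (2022).

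## 6. Conclusion

Under exponential price response, optimal dynamic pricing on a social network has a sharp computational threshold at viral coefficient 1. Up to and including this value, the exponentially large dynamic program reduces to computing volumes of convex polytopes. Beyond it, no constant-factor guarantee is possible in polynomial time unless NP = RP.

The threshold is a worst-case statement. Particular networks with $\kappa>1$, such as the complete homogeneous one, remain easy. Since $\kappa$ is a maximum over customers, one large influencer places a network outside Theorem 3. We have not optimized the running time, which is a polynomial of high degree. Our proofs use the exponential response and individual prices, and we leave other responses and a single public price open.

# Electronic companion

## EC.1. Proof of Proposition 1

Sorting the sequences in (3.1) by their first element gives
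$$\partial_tZ_f(S,t)=\sum_{i\notin S}\xi_i(S)Z_f(S+i,t),\qquad Z_f(S,0)=f(S).$$
Since $Z_f(S,t)\ge f(S)>0$, the function $V_f$ is smooth in $t\in[0,1]$, and
$$\partial_tV_f(S,t)=\sum_{i\notin S}\xi_i(S)e^{1-r_i^f(S,t)}.$$
A sale to $i$ changes $V_f$ by $1-r_i^f$. All intensities are bounded, so Dynkin's formula applied to $V_f(S_u,1-u)$ yields
$$\mathbb E\ln f(S_1)-V_f(\emptyset,1)=\mathbb E\int_0^1\sum_{i\notin S_u}\xi_i(S_u)\Big[e^{1-r_i}(1-r_i^f)-e^{1-r_i^f}\Big]\mathrm du.$$
Add $R(\pi)=\mathbb E\int_0^1\sum_{i\notin S_u}\xi_i(S_u)e^{1-r_i}r_i\,\mathrm du$ to both sides. The right side becomes
$$-\mathbb E\int_0^1\sum_{i\notin S_u}\xi_i(S_u)e^{1-r_i}\phi(r_i-r_i^f)\,\mathrm du.$$
Since $\xi_ie^{1-r_i}$ is the intensity of a sale to $i$, this proves (3.2). For $f\equiv1$, the right side of (3.2) is nonnegative and vanishes under the bounded policy $r^*$. ∎

## EC.2. Proof of Lemma 1

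At $t=0$ we have $r_i^*=1$. For $t>0$, pass to the residual network (3.4), in which every $\xi_i$ is still at most $\Lambda$. It then suffices to compare $Z(\{i\},1)$ with $Z(\emptyset,1)$.

Multiply out the product in (3.3). Each buyer $n$ receives either no parent, with factor $a_n$, or an earlier buyer $j$ as parent, with factor $b_{jn}$. Thus $Z(\emptyset,1)$ is the total weight of rooted forests on subsets of the customers, integrated over purchase times that increase away from the roots. The same holds for $Z(\{i\},1)$, with $i$ a root at time 0 whose factor is 1. Let $Z^-$ be the total weight of forests that avoid $i$. Both quantities are at least $Z^-$.

Fix the purchase time of $i$, and consider trees in which $i$ has $k$ descendants, listed in order of purchase. The $n$th descendant has $n$ possible parents, so her factor sums to at most $n\kappa$ over the choices of her identity and her parent. The ordered times occupy volume at most $1/k!$. These trees therefore have total weight at most $\kappa^k$, not counting the factor of $i$. The sum over $k$ is at most $c$.

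Removing $i$ and her descendants from a forest leaves a forest that avoids $i$. Dropping the requirement that the two parts be disjoint can only increase the total weight. In $Z(\emptyset,1)$, the factor of $i$ herself sums to at most $\Lambda$, and her purchase time ranges over $[0,1]$. Hence
$$Z^-\le Z(\{i\},1)\le cZ^-,\qquad Z^-\le Z(\emptyset,1)\le(1+c\Lambda)Z^-.$$
Taking the logarithm of the ratio proves the lemma. ∎

## EC.3. Proof of Theorem 1

**Step 1: $F$ is a bijection of $\mathbb R^m$.** Fix $y$ and let $\mathcal L(y):=\{s\ge0:G(s)\le y\}$. Call $s\in\mathcal L(y)$ *tight* if $G_i(s)=y_i$ whenever $s_i>0$. We claim that there is exactly one tight point and that it is the least element of $\mathcal L(y)$.

The set $\mathcal L(y)$ is closed. It contains the constant vector $\bar s$ with entries $\|y\|_\infty/\min_ia_i$. So $\sum_is_i$ attains its minimum on $\mathcal L(y)$ at some point $s$. Suppose that $s_i>0$ and $G_i(s)<y_i$. A small decrease of $s_i$ preserves constraint $i$ by continuity. It preserves the other constraints because $G_j$ is nondecreasing in $s_i$ for $j\ne i$. This contradicts minimality, so $s$ is tight.

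Now let $s$ be any tight point and let $s'\in\mathcal L(y)$. Choose $i$ to maximize $s_i-s'_i$, and suppose that this maximum is positive. Then $s_i>0$, so $G_i(s)=y_i\ge G_i(s')$. On the other hand, $s_j-s_i\le s'_j-s'_i$ for all $j$, and $-a_is_i<-a_is'_i$. These inequalities give $G_i(s)<G_i(s')$, a contradiction. Hence $s\le s'$, which proves the claim. Denote the tight point by $s(y)$.

The equation $F(w)=y$ holds exactly when $w^+$ is tight and $w^-=y-G(w^+)$. The nonnegative vectors $s(y)$ and $y-G(s(y))$ have disjoint supports. Their difference is therefore the unique solution $w$.

**Step 2: The volume.** For a sequence $(i_1,\dots,i_k)$ of distinct customers, possibly empty, consider the open cone on which
$$w_{i_1}>\dots>w_{i_k}>0,\qquad w_j<0\ \text{ for all other }j.$$
These cones are disjoint and cover $\mathbb R^m$ up to a null set. Each meets the unit $\ell_1$ ball in volume $1/(k!\,m!)$. On the cone, $F$ is linear:
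$$F_{i_n}(w)=-a_{i_n}w_{i_n}+\sum_{h<n}b_{i_hi_n}(w_{i_h}-w_{i_n}),\qquad F_j(w)=-w_j+\sum_{h\le k}b_{i_hj}w_{i_h}.$$
List the coordinates $i_1,\dots,i_k$ first. The matrix of $F$ is then triangular. Its diagonal entries are $-\xi_{i_n}(\{i_1,\dots,i_{n-1}\})$ for $n\le k$, followed by entries equal to $-1$.

The map $F$ is injective, and it sends null sets to null sets because it is Lipschitz. The volumes of the images therefore add:
$$m!\operatorname{vol}P=\sum_{k\ge0}\frac1{k!}\sum_{(i_1,\dots,i_k)}\prod_{n=1}^k\xi_{i_n}(\{i_1,\dots,i_{n-1}\})=Z(\emptyset,1)=e^{R^*}.$$

**Step 3: Convexity.** Let $w=F^{-1}(y)$, $s=w^+=s(y)$ and $\beta_i=\sum_jb_{ji}s_j$.

- If $s_i=0$, then $G_i(s)=\beta_i\le y_i$ and $w_i^-=y_i-\beta_i$.
- If $s_i>0$, then $y_i=G_i(s)\le\beta_i$ and $w_i^-=0$.

In both cases $w_i^-=\max\{y_i,\beta_i\}-\beta_i$. Since $\sum_i\beta_i=\sum_j\kappa_js_j$, we obtain
$$\|F^{-1}(y)\|_1=\sum_is_i+\sum_iw_i^-=\Psi(s(y),y).$$
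Assume now that $\kappa\le1$. Then $\Psi$ is nondecreasing in $s$. Because $s(y)$ is the least element of $\mathcal L(y)$,
$$\|F^{-1}(y)\|_1=\min_{s\in\mathcal L(y)}\Psi(s,y).$$
This proves (3.5). The functions $G_i$ and $\Psi$ are convex and piecewise linear. With one auxiliary variable for each positive part and each maximum, (3.5) exhibits $P$ as the projection of a polyhedron with $O(m^2)$ variables and constraints.

**Step 4: The two balls.** Using the vector $\bar s$ from Step 1,
$$\|F^{-1}(y)\|_1\le\Psi(\bar s,y)\le\sum_j\bar s_j+\|y\|_1\le m\Big(1+\frac1{\min_ia_i}\Big)\|y\|_2.$$
This gives the inner ball. Also $|G_i(s)|\le a_is_i+\sum_jb_{ji}s_j$ for every $s\ge0$. Therefore
$$\|F(w)\|_2\le\|F(w)\|_1\le(1+\max_ia_i)\|w\|_1,$$
which gives the outer ball. ∎

## EC.4. Proof of Theorem 2

Take $\Delta$ from Fact 2 with $C'=4C$. Consider a graph with vertex set $W\ne\emptyset$, edge set $\mathcal E$, degrees $d_v\le\Delta$ and independence number $\alpha$. Since $\alpha\ge|W|/(\Delta+1)$,
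$$|W|+|\mathcal E|\le(\Delta+1)^2\alpha.\tag{EC.1}$$

**Step 1: A fully mixed market.** Let $N\ge2$ and $\beta=\rho/N$. A *club* is a set of $N$ customers, each of whom has influence $\beta$ on each of the others. Write $(N)_k=N(N-1)\cdots(N-k+1)$. For an isolated club with common innovation rate $x$, the quantity $Z(\emptyset,1)$ equals
$$Y(x):=\sum_{k=0}^N\frac{(N)_k}{k!}\prod_{j=0}^{k-1}(x+j\beta).$$
Let $M:=\sum_{k=1}^N(N)_k\beta^{k-1}$. For $0<x\le\beta$ and $k\ge1$, the product $\prod_{j=1}^{k-1}(x+j\beta)$ lies between $(k-1)!\,\beta^{k-1}$ and $k!\,\beta^{k-1}$. Hence
$$xM/N\le Y(x)\le1+xM.\tag{EC.2}$$

The number $M$ grows exponentially in $N$. To see this, choose $\zeta\in(0,1)$ with $(1-\zeta)\rho>1$. For large $N$, the term of $M$ with $k=\lfloor\zeta N\rfloor$ is at least $((1-\zeta)\rho)^{k-1}$.

We can therefore fix integers $N\ge2$ and $X$, depending only on $\rho$ and $C$, such that
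$$\ln X\ge8C(\Delta+1)^2\ln(4N),\qquad M\ge3\Delta NX^\Delta.\tag{EC.3}$$
Indeed, the least $X$ satisfying the first condition is polynomial in $N$. Put $\gamma:=X/M$. The second condition gives
$$\Delta N\gamma\le X^{1-\Delta}\le1,\qquad 1/M+2\gamma\le 3\gamma\le1/N\le\beta.\tag{EC.4}$$

**Step 2: The network.** For each $v\in W$ create one customer, called a *seed*, with $a_v=X^{1-d_v}$. For each edge create a club whose members have innovation rate $1/M$. Tie each member of this club to the two seeds at the ends of the edge, with influence $\gamma$ in both directions.

By (EC.4), a seed has $\kappa_v\le1$, and a club member has $\kappa_j=(N-1)\beta+2\gamma\le\rho$. The network is undirected, has bounded degree, and takes its rates from a fixed finite set. By (EC.1), it has $m\le N(\Delta+1)^2\alpha$ customers.

**Step 3: A lower bound on $R^*$.** Let $I$ be a maximum independent set. In (3.3), keep only the sets $S$ that consist of $I$ and of members of clubs adjacent to $I$. Restrict the purchase times of seeds to $[0,1/N]$ and those of club members to $(1/N,1]$.

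Each seed $v\in I$ then contributes a factor of at least $a_v/N$. By (EC.2), each adjacent club contributes at least
$$(1-1/N)^NY(\gamma)\ge\frac{\gamma M}{4N}=\frac X{4N}.$$
No club is adjacent to two seeds of $I$. Therefore
$$e^{R^*}\ge\prod_{v\in I}\frac{X^{1-d_v}}N\Big(\frac X{4N}\Big)^{d_v}\ge\Big(\frac X{(4N)^{\Delta+1}}\Big)^\alpha.$$
Together with (EC.3), this gives
$$R^*\ge\frac{\alpha\ln X}2\ge\frac{m\ln X}{2N(\Delta+1)^2}.\tag{EC.5}$$

**Step 4: An upper bound for every policy.** For $U\subseteq W$, let $\mathcal E(U)$ be the set of edges inside $U$, and let $\nu(U):=|U|-|\mathcal E(U)|$. Deleting one end of each edge of $\mathcal E(U)$ from $U$ leaves an independent set of size at least $\nu(U)$. In particular, $\nu(U)\le\alpha$.

Sum (3.3) over the sets $S$ with $S\cap W=U$. Replace the indicator by 1 on every tie between a seed and a club member. By (EC.2) and (EC.4), the sum is then bounded by a product of the following factors:

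- each seed $v\in U$ contributes at most $a_v+\Delta N\gamma\le2X^{1-d_v}$;
- each club whose edge meets $U$ contributes at most $Y(1/M+2\gamma)\le2+2X\le4X$;
- each other club contributes at most $Y(1/M)\le2$.

Exactly $\sum_{v\in U}d_v-|\mathcal E(U)|$ edges meet $U$. Hence
$$\sum_{S:\,S\cap W=U}z(S)\le2^{|W|}4^{|\mathcal E|}X^{\nu(U)}.$$
Take $f(S)=X^{-\nu(S\cap W)}$. Summing over $U$ gives $Z_f(\emptyset,1)\le4^{|W|+|\mathcal E|}$. Proposition 1, (EC.1) and (EC.3) now show that every policy satisfies
$$R(\pi)\le\Big(\mathbb E\,\nu(S_1\cap W)+\frac\alpha{8C}\Big)\ln X.\tag{EC.6}$$

**Step 5: The reduction.** By (EC.5) and (EC.6), the ratio $R^*/(\alpha\ln X)$ lies in $[1/2,9/8]$. So $\alpha\ge k$ implies $R^*/C\ge k\ln X/(2C)$, whereas $\alpha<k/(4C)$ implies $R^*<9k\ln X/(32C)$. A number between $R^*/C$ and $R^*$ distinguishes the two cases. This proves (i).

For (ii), suppose that an efficient policy earns at least $R^*/C$. By (EC.5) and (EC.6),
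$$\mathbb E\,\nu(S_1\cap W)\ge\frac{3\alpha}{8C}.$$
Since $\nu\le\alpha$, we have $\nu(S_1\cap W)\ge\alpha/(4C)$ with probability at least $1/(8C)$.

Simulate the launch to total variation accuracy $1/(16C)$, and accept if $\nu(S_1\cap W)\ge k/(4C)$. If $\alpha\ge k$, we accept with probability at least $1/(16C)$. If $\alpha<k/(4C)$, we never accept. Repeating the test a constant number of times gives NP = RP. ∎

## EC.5. Proof of Theorem 3

The function $Z(S,\cdot)$ is a polynomial of degree at most $m$ with nonnegative coefficients. For $t\in[t_{g+1},t_g]$, this gives
$$0\le V(S,t_g)-V(S,t)\le-m\ln\Big(1-\frac\delta{2m}\Big)\le\delta.$$
By (3.1) we also have $1\le Z(S,t)\le e^{\Lambda t}$. Hence $0\le V(S,t)\le\delta$ for $t\le t_L$.

By Lemma 1, the optimal prices lie in $[1-\ell,1+\ell]$, so the projection in Algorithm 1 cannot increase a price error. If all estimates are accurate, every posted price is therefore within $3\delta$ of $r_i^*(S,t)$ at all times.

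Whatever sales occur, the algorithm computes at most $(m+1)(L+m)$ estimates. The probability that any of them fails is at most $\varepsilon4^{-2\ell}/(2m)$. Even then, every price error is at most $2\ell$.

We have $\phi(x)\le x^2$ for $|x|\le1$, and $\phi(x)\le e^{|x|}$ for all $x$. There are at most $m$ sales. Thus (3.2) yields
$$\operatorname{Regret}(\mathrm{VP})\le9m\delta^2+\frac{\varepsilon4^{-2\ell}}{2m}\,me^{2\ell}\le\frac{9\varepsilon}{25}+\frac\varepsilon2\le\varepsilon.$$

It remains to bound the running time. We have $L=O\big((m/\delta)\ln(\Lambda/\delta)\big)$. So $L$, $\ln(1/\eta)$ and the encoding lengths of the residual networks (3.4) are polynomial in the input length and $1/\varepsilon$. Each residual network has viral coefficient at most 1. If it has no customers, its value is 0. Otherwise Theorem 1 supplies the polynomial-time membership test and the two radii required by Fact 1. ∎

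## EC.6. Proof of Corollary 1

The network $(a/\rho,b/\rho)$ has viral coefficient at most 1. Each term of (3.1) has at most $m$ rate factors, so its optimal revenue is at least $R^*-m\ln\rho$.

Run VP for this scaled network with $\varepsilon=1/2$, and add $\ln\rho$ to every price. Sales in the true network then have the same law as sales under VP in the scaled network, and each sale pays more. Rounding $\ln\rho$ to within $\delta$ changes the bound in EC.5 to at most $16m\delta^2+e\varepsilon/2<1$. This proves the upper bound.

For the lower bound, use the family in EC.4 with $C=2$, and set
$$c(\rho):=\frac{\ln X}{4N(\Delta+1)^2}.$$
By (EC.5), a regret of at most $c(\rho)m$ implies $R(\pi)\ge R^*/2$. Theorem 2(ii) rules this out unless NP = RP.

For large $\rho$, take $N=2$, so that $M=2+\rho$. Then $X=\lfloor(\rho/(6\Delta))^{1/\Delta}\rfloor$ satisfies (EC.3). Since $\Delta$ does not depend on $\rho$, we obtain $c(\rho)=\Omega(\ln\rho)$. ∎

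## EC.7. Proof of Theorem 4

**Part (i).** Efficiency follows from Theorem 3. Below, "poly" denotes a quantity bounded by an absolute power of $2mA$.

On $\Theta(A,1)$ we have $\Lambda\le2mA\le H$ and $e^\ell\le4^\ell\le4(1+m\Lambda)^2\le H$. All posted prices, and all optimal prices of the true network, thus lie in $[1-\ln H,1+\ln H]$. In the true network, the total purchase rate is then at most $H^2$. Each remaining customer buys at rate at least $1/(AH)\ge H^{-2}$.

*Exposure.* Fix $S$ with $|S|\le1$ and $i\notin S$. Condition on the earlier launches. The state at time $u$ is $\emptyset$ with probability at least $e^{-H^2u}$. It is any given singleton with probability at least $uH^{-2}e^{-H^2u}$. Integrating over $u\in[H^{-2},2H^{-2}]$ shows that each launch increases $\tau_{S,i}$ by at least $\mu:=e^{-2}H^{-7}$ in conditional expectation.

The increase in one launch lies in $[0,H]$. After $n\ge1$ launches, Chebyshev's inequality for the sum of the centered increments gives
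$$\mathbb P\Big(\tau_{S,i}<\frac{n\mu}2\Big)\le\frac{4H^2}{n\mu^2}.$$

*Estimation.* The variable $Q:=J_{S,i}-\xi_i(S)\tau_{S,i}$ is the terminal value of a compensated counting process. It has mean zero and variance $\mathbb EJ_{S,i}\le n$. Moreover,
$$\frac{J_{S,i}}{\tau_{S,i}+1}-\xi_i(S)=\frac{Q-\xi_i(S)}{\tau_{S,i}+1}.$$
Since $\xi_i(S)\le H$, truncation at $H$ does not increase the error and bounds it by $H$. Before rounding, the mean squared error of $\tilde\xi_i(S)$ is therefore at most
$$\frac{4(n+H^2)}{n^2\mu^2}+\frac{4H^4}{n\mu^2}\le\frac{12H^4}{n\mu^2}.$$
Let $D_k$ be the maximum-norm distance between the true network and the network used in launch $k=n+1$. There are $m^2$ pairs $(S,i)$. Rounding adds at most $1/k$ to each error, and passing to a nearest point of $\Theta(A,1)$ at most doubles the distance to the truth. Hence
$$\mathbb ED_k^2\le\mathrm{poly}/k\qquad\text{for }k\ge2.$$

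*Regret.* For every $S$ and $i\notin S$, the true and estimated values of $\xi_i(S)$ differ by at most $mD_k$. Both are at least $1/A$, so their logarithms differ by at most $mAD_k$. By (3.1), the two value functions differ by at most $m^2AD_k$. The two optimal prices thus differ by at most $2m^2AD_k$.

The accuracy statement in EC.5 holds whichever network generates the sales. So, except with probability at most $1/k$, all prices posted in launch $k$ are within $3\delta\le1/k$ of the optimal prices for the estimated network.

Every price error $x$ satisfies $|x|\le2\ln H$, so $\phi(x)\le H^2\min\{x^2,1\}$. By (3.2), the regret is at most $mH^2$ in the first launch. In launch $k\ge2$ it is at most
$$mH^2\Big(8m^4A^2\,\mathbb ED_k^2+\frac2{k^2}+\frac1k\Big)\le\frac{\mathrm{poly}}k.$$
Summing over $k\le K$ proves (i).

**Part (ii).** Use the family in EC.4 with $C=2$. Its innovation rates take finitely many positive values, so it lies in $\Theta(A,\rho)$ for a fixed $A$. By (EC.3) and (EC.5), every network in it has $R^*\ge1$.

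Suppose that a learning policy as in (ii) exists. Choose $K$ polynomial in $m$ so that $\operatorname{Regret}_K/K\le1/2$. A uniformly chosen launch then has expected revenue at least $R^*/2$.

Inequality (EC.6) applies to each launch, with the earlier launches serving as randomization. The set $U$ of seeds who buy in a uniformly chosen launch therefore satisfies $\mathbb E\,\nu(U)\ge3\alpha/16$. All $K$ launches can be simulated in polynomial time. Step 5 of EC.4 then gives NP = RP. ∎
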